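\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}

\title{On a simple strategy for skew-supermodular uncrossing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
	In this note, we give a short and self-contained proof of Hirai's theorem
	that Red wins the uncrossing game for a skew-supermodular function
	in $O(|V|^3|{\cal F}|)$ iterations,
	where $V$ is the ground set and ${\cal F}$ is the input family.
	The essential case is settled by one downward scan of a chain,
	in which no deleted set ever comes back.
	The simpler argument also gives the better bound $4|V|^2|{\cal F}|$.
\end{abstract}

\section{Introduction}
Let ${\cal S}(V)$ be the set of bi-partitions $\{X, V \setminus X\}$
of a nonempty finite set $V$.
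We call $X$ and $V \setminus X$ the {\em sides} of the bi-partition,
and use either side as its name.
The {\em corners} of $X,Y \in {\cal S}(V)$ are the four sets
$X \cap Y$, $V \setminus (X \cup Y)$, $X \setminus Y$, $Y \setminus X$.
We say that $X$ and $Y$ {\em cross} if no corner is empty,
and that a family is {\em laminar} if no two of its members cross.
By a {\em skew-supermodular} function we mean
$f:{\cal S}(V) \to \RR_+$ such that, for all $X,Y$, at least one of the pairs
$(X',Y') = (X \cap Y, X \cup Y)$ and $(X',Y') = (X \setminus Y, Y \setminus X)$
satisfies
\begin{equation}\label{eqn:legal}
f(X) + f(Y) \leq f(X') + f(Y').
\end{equation}
Such a function, given by an evaluation oracle,
defines a game between {\em Red} and {\em Blue}.
\begin{description}
	\item[Uncrossing game for $f$]
	\item[Input:] ${\cal F} \subseteq {\cal S}(V)$.
	\item[Step 1:] The game ends with a win for Red if ${\cal F}$ is laminar.
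	\item[Step 2:] Red takes two crossing members $X,Y$ out of ${\cal F}$,
	and puts in one of the two pairs $(X',Y')$ above.
	The move must be {\em legal}, that is, satisfy (\ref{eqn:legal}).
	\item[Step 3:] Blue puts back at most one of $X,Y$,
	and the next iteration starts at {\bf Step 1}.
\end{description}
In the usual formulation Blue puts back exactly one of $X,Y$.
The extra freedom for Blue only strengthens the theorem below,
and is needed in Section~\ref{sec:implications}.

The first game of this kind is due to
Hurkens, Lov\'asz, Schrijver and Tardos~\cite{HLST87}.
There Red aims at a chain, using intersections and unions,
and reaches it in $O(|V||{\cal F}|)$ iterations.
Karzanov~\cite{Kar96} introduced the version for bi-partitions,
played inside a cross-closed family, and proved the bound $O(|V|^4|{\cal F}|)$.
Hirai~\cite{Hirai} formulated the game for an arbitrary skew-supermodular function,
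and proved the bound $O(|V|^3|{\cal F}|)$ in this generality.
More recently, Rizhenko~\cite{Riz24} stated the bound
$O(\max\{|V|^2, |V||{\cal F}|\})$ as an improvement on $O(|V|^4|{\cal F}|)$.
We know that paper only through its abstract,
which does not mention skew-supermodular functions,
and we claim no improvement on its bound.
Our purpose is to give a simple proof of Hirai's theorem,
in the following stronger form.
\begin{Thm}\label{thm:main}
	Let $f$ be skew-supermodular and let ${\cal F} \subseteq {\cal S}(V)$.
	Then Red has a polynomial time strategy that wins
	within $4|V|^2|{\cal F}|$ iterations.
\end{Thm}

Section~\ref{sec:proof} contains the proof.
Its outline is Karzanov's, as presented in \cite{Hirai}:
discard members that cross nothing, insert the input sets one at a time,
and reduce to the case where one set, made of two indivisible parts,
crosses a chain.
For this case Hirai analyzes positions consisting of two chains
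on a shrinking ground set,
through a case distinction with two nested measures of progress.
We use the same two kinds of moves,
and our function $g$ is implicit in his summation of inequalities along the chain.
The new point is to compare $g$ with one fixed threshold,
and to get rid of each new set right after creating it.
Then no deleted set comes back, so it suffices to count the sets.
In the reduction, an induction on a minimal side replaces
the invariant on pairs of laminar families used in \cite{Hirai,Kar96}.
Section~\ref{sec:implications} records the consequences
for cut-covering linear programs and for cross-closed families.

\section{Proof}\label{sec:proof}
A bi-partition {\em splits} a set $S \subseteq V$ if both of its sides meet $S$.
Thus $X$ crosses $Z$ exactly when $X$ splits both sides of $Z$.
We use three standard observations.
\begin{itemize}
	\item[(O1)] {\em If no member of the family splits $S$,
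	then this stays true throughout the game.}

	Indeed, when Red plays $X,Y$, the set $S$ lies in a single corner of $X,Y$,
	and each new member has a corner as a side.

	\item[(O2)] {\em If no member of the family crosses $Z$,
	then this stays true throughout the game.}

	Indeed, when Red plays $X,Y$, each of them leaves a side of $Z$ unsplit.
	It is the same side for both, since otherwise a side of $X$ and a side of $Y$
	would cover $V$, and $X,Y$ would not cross.
	As in (O1), the new members do not split this side.

	\item[(O3)] {\em Red may set a member $Z$ aside and play as if it were absent.
	When this imagined game reaches a family ${\cal G}$,
	the actual family is ${\cal G}$ or ${\cal G} \cup \{Z\}$.}

	Indeed, the same insertions and deletions are applied to both families.
\end{itemize}
Call a member {\em trivial} if it crosses no member.
If $Z$ is trivial when it is set aside, then by (O2)
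a win in the imagined game is a win in the actual one.
So Red may {\em discard} trivial members at any time.

\paragraph{1.}
We begin with the essential case.
\begin{itemize}
	\item[(A)] {\em Let ${\cal L}$ be laminar, and let $Y$ be the disjoint union
	of two sets $U,W$, neither of which is split by a member of ${\cal L}$.
	Then Red wins on ${\cal L} \cup \{Y\}$ within $2|V|$ iterations.}
\end{itemize}
The members of ${\cal L}$ that do not cross $Y$ are trivial, and Red discards them.
We may assume that $t \geq 1$ members of ${\cal L}$ remain.
Each of them splits $Y$, so $U$ and $W$ are nonempty and lie on its opposite sides.
Name it by the side containing $W$.
Any two such sides contain $W$, avoid $U$, and do not cross, so they are nested.
Since they cross $Y$, they can be numbered $B_1,\ldots,B_t$ so that
\[
W =: B_0 \subsetneq B_1 \subsetneq \cdots \subsetneq B_t \subsetneq V \setminus U.
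\]
For $0 \leq i \leq t$, put
\[
A_i := B_i \cup U, \qquad g(i) := f(A_i) - f(B_i).
\]
The family is now $\{A_0, B_1,\ldots,B_t\}$.
For $i < j$, the sets $A_i$ and $B_j$ cross.
Their intersection and union are $B_i$ and $A_j$,
and for this pair (\ref{eqn:legal}) reads $g(i) \leq g(j)$.
If it fails, then skew-supermodularity allows the two differences. Hence
\begin{align}
(A_i,B_j) &\to (B_i,\ A_j)
&& \text{is legal if } g(i) \leq g(j), \label{eqn:swap}\\
(A_i,B_j) &\to (U,\ B_j \setminus B_i)
&& \text{is legal if } g(i) > g(j). \label{eqn:cancel}
\end{align}

Call an index $k$ {\em high} if $g(k) \geq g(0)$, and {\em low} otherwise.
Red goes through the high indices $k$ in decreasing order, the last being $0$,
and plays the following round for each of them until the game is won.
\begin{itemize}
	\item[(R1)] If $k > 0$, play $(A_0,B_k) \to (B_0,A_k)$, and discard $B_0$.
	\item[(R2)] As long as the family contains $A_k$ and some $B_j$ with $j > k$,
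	take the smallest such $j$,
	play $(A_k,B_j) \to (U, B_j \setminus B_k)$, and discard both new sets.
	\item[(R3)] If $A_k$ is still present, discard it.
\end{itemize}
We claim that at the start of round $k$
\begin{equation}\label{eqn:inv}
\text{the family consists of $A_0, B_1,\ldots,B_k$
and some sets $B_j$ with low indices $j > k$.}
\end{equation}
This is clear for the first round. Suppose that it holds for round $k$.
Then the move in (R1) is legal by (\ref{eqn:swap}).
The moves in (R2) are legal by (\ref{eqn:cancel}), as $g(k) \geq g(0) > g(j)$.
The discarded sets are indeed trivial:
no member splits $B_0$ or $U$;
no member splits $B_j \setminus B_k$,
because none has an index strictly between $k$ and $j$;
and in (R3) the set $A_k$ contains all other members.

If $A_0$ is absent at the end of the round,
then the family is a chain and Red has won.
This is always so for $k = 0$.
If $A_0$ is present, then $k > 0$ and Blue put back $A_0$ in (R1).
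So $B_k$ is gone, as is $A_k$,
and (\ref{eqn:inv}) holds for the next high index.
Thus the strategy is well defined and wins.

Every iteration deletes at least one of $A_0,\ldots,A_t,B_1,\ldots,B_t$.
None of them is deleted twice, since, apart from sets discarded at once,
the only insertion is that of $A_k$ at the start of round $k > 0$.
So there are at most $2t+1 \leq 2|V|$ iterations. This proves (A).

\paragraph{2.}
Next we remove the condition on the additional set.
\begin{itemize}
	\item[(B)] {\em Let ${\cal L}$ be laminar and let $X \in {\cal S}(V)$.
	Then Red wins on ${\cal L} \cup \{X\}$ within $2|V||{\cal L}|$ iterations.}
\end{itemize}
We use induction on $|{\cal L}|$,
and may assume ${\cal L} \neq \emptyset$ and $X \notin {\cal L}$.
Let $Y$ be inclusion-minimal among all sides of members of ${\cal L}$.
A bi-partition that splits $Y$ without crossing it
has a side properly contained in $Y$.
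So no member of ${\cal L}$ splits $Y$,
and hence no member of ${\cal L} \cup \{X\}$ splits
$U := Y \cap X$ or $W := Y \setminus X$.
Red sets $Y$ aside and, by induction, turns
$({\cal L} \setminus \{Y\}) \cup \{X\}$ into a laminar family ${\cal L}'$
within $2|V|(|{\cal L}|-1)$ iterations.
By (O1), no member of ${\cal L}'$ splits $U$ or $W$.
By (O3), the actual family is ${\cal L}'$ or ${\cal L}' \cup \{Y\}$,
so by (A) Red wins within $2|V|$ further iterations. This proves (B).

Theorem~\ref{thm:main} now follows by induction on $|{\cal F}|$,
the case ${\cal F} = \emptyset$ being clear.
Red sets aside any $X \in {\cal F}$, and turns ${\cal F} \setminus \{X\}$
into a laminar family ${\cal L}$ within $4|V|^2(|{\cal F}|-1)$ iterations.
The familiar bound $|{\cal L}| \leq 2|V|$ holds,
since the sides avoiding a fixed element of $V$ are pairwise nested or disjoint.
By (O3) and (B), Red wins within $4|V|^2$ further iterations.
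In total the strategy uses (A) at most $2|V||{\cal F}|$ times.
Each use needs only elementary set operations and at most $2|V|$ values of $f$,
so the strategy runs in polynomial time. \qed

\section{Implications}\label{sec:implications}
The motivation for the game in \cite{Hirai,Kar96} comes from linear programming.
Consider an undirected graph $(V,E)$ with costs $a:E \to \RR_+$,
and write $\delta X$ for the set of edges joining the two sides of $X$.
The {\em cut-covering LP} for a skew-supermodular $f$
asks for a cheapest $x:E \to \RR_+$
with $\sum_{e \in \delta X} x(e) \geq f(X)$ for all $X$.
Its dual maximizes $\sum_X \lambda(X) f(X)$
over $\lambda:{\cal S}(V) \to \RR_+$ subject to
\[
\sum_{X:\, e \in \delta X} \lambda(X) \leq a(e) \quad (e \in E).
\]
Let ${\cal F}(\lambda)$ be the support of $\lambda$.
Given a legal move $(X,Y) \to (X',Y')$ in ${\cal F}(\lambda)$,
an {\em uncrossing} subtracts $\min\{\lambda(X),\lambda(Y)\}$
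from $\lambda(X)$ and $\lambda(Y)$, and adds it to $\lambda(X')$ and $\lambda(Y')$.
No edge lies in more of $\delta X', \delta Y'$ than of $\delta X, \delta Y$,
so a feasible $\lambda$ stays feasible.
By (\ref{eqn:legal}), its objective value does not drop.
At least one of $X,Y$ leaves the support,
which therefore changes as in one iteration of the game.
Theorem~\ref{thm:main} thus yields \cite[Theorem 2]{Hirai}
with a smaller number of steps.
\begin{Thm}\label{thm:uncrossing}
	From a feasible dual solution $\lambda$,
	a feasible dual solution with laminar support and no smaller objective value
	is obtained by at most $4|V|^2|{\cal F}(\lambda)|$ uncrossings.
	The number of arithmetic operations and oracle calls
	is polynomial in $|V|$ and $|{\cal F}(\lambda)|$.
\end{Thm}

Finally, our proof uses skew-supermodularity only through (\ref{eqn:cancel}),
and only for two crossing members of the current family.
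It therefore covers Karzanov's game as well.
There ${\cal F}$ must stay inside a {\em cross-closed} family ${\cal S}$,
that is, one which contains, together with any crossing $X,Y$,
both members of at least one of the two pairs $(X',Y')$.
Take for $f$ the indicator function of ${\cal S}$.
For crossing $X,Y \in {\cal S}$, condition (\ref{eqn:legal}) says precisely that
$X',Y' \in {\cal S}$, so it holds for at least one pair.
Hence the same strategy wins within $4|V|^2|{\cal F}|$ iterations.

\end{document}
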